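# Interaction Replaces Pre-Shared Secrets against Efficient Jammers, Given Subexponential LPN and a Public Random String

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spread-spectrum communication needs a shared secret, and establishing that secret needs communication. We ask when this circular dependency can be broken. We consider arbitrary finite channels and a jammer that is constrained in each timeslot, overhears every past transmission, and may inject its own signals. Our main result assumes the subexponential hardness of learning parity with noise (LPN) and a public random string. If a shared secret would permit communication in both directions, then two nodes with no shared secret can communicate against every polynomial-size jammer: the receiver outputs a polynomial-size list that contains the message. Matching impossibility results classify all pairs of channels. They show that two directions, each useless alone, can work together. For example, take hopping over $n$ frequencies with one radio per node, $B$-bit packets, and receivers that cannot tell jamming from silence. A jammer controlling $k_j$ frequencies defeats every one-way protocol exactly when $k_j^2\ge 2^B(n-k_j)$, whereas the two-way protocol works for all $k_j<n$. The protocol runs in polynomial time but is not practical.**

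***Index Terms*—Anti-jamming, uncoordinated frequency hopping, arbitrarily varying channel, key establishment, learning parity with noise.**

## I. Introduction

A jammer can disable a wireless link unless the signal is in some way unpredictable to it. Frequency hopping and direct-sequence spreading obtain unpredictability from a secret that both nodes already hold. Nodes that have never met must first establish such a secret, over the very link that is being jammed.

Strasser et al. [2] identified this circular dependency and proposed uncoordinated frequency hopping (UFH), in which the nodes hop independently and meet by chance. Later work made message reassembly efficient [3], [4] and carried the idea to direct-sequence spreading [5], [6]. Wang, Xu, Ren and Li [1] equipped the UFH receiver with a bandit algorithm and bounded its regret against adaptive jammers.

Three remarks in [1] motivate this paper. A faster jammer is to be countered by shortening the packets. A jammer that inserts packets is to be countered by a signature in each packet. Feedback is set aside because delivering it appears to be the original problem again. The first two remedies conflict, since a very short packet cannot carry a signature. This raises a more basic question than that of the best hopping rule: *over which channels can nodes without a shared secret communicate at all?*

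We answer this question for finite channels. The answer turns on the third remark: a reverse link that cannot deliver any message on its own can still rescue the forward link. Our contributions are:

1. We give a two-way protocol that needs no shared secret and works whenever a shared secret would work in both directions (Theorem 1). It assumes subexponential LPN and a public random string, and it outputs a list. The jammer may have any polynomial amount of computing power, however much larger than that of the nodes. Certificates and standard primitives turn the protocol into key establishment (Corollary 2).

2. Under the same assumptions, we characterize the pairs of channels over which delivery is possible (Corollary 6). On a class that we call *whitenable*, every one-way protocol fails against an efficient jammer, and every two-way protocol fails against an unbounded one. Theorem 1 therefore needs both interaction and the computational bound.

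3. We determine exactly when packet-level frequency hopping with a single listening radio is whitenable, for jammers with at least as many radios as the transmitter (Theorem 7). With one-bit packets and one transmitting radio, $\lceil\sqrt{2n}\,\rceil$ jammed frequencies stop all one-way protocols. Stopping the two-way protocol takes all $n$.

The first contribution is the main one. The other two mostly adapt known techniques and serve to show that it is tight.

**Organization.** Section II sets up the models. Section III presents the protocol, whose proof is in Appendix A. Section IV proves the matching limits and treats frequency hopping. Section V discusses related work, and Section VI concludes.

## II. Network Models and Problem Formulation

### A. System Model

Time is slotted. In each slot one node transmits $x\in\mathcal X$, the other picks a tuning $r\in\mathcal R$, and the jammer picks an action $s\in\mathcal S$. The listener obtains $o\in\mathcal O$ with probability $W(o\mid x,s,r)$. All four sets are finite and the probabilities are rational. For distributions $P$ on $\mathcal X$ and $\sigma$ on $\mathcal S$, write

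$$W_{P,\sigma}(o\mid r)=\sum_{x,s}P(x)\sigma(s)W(o\mid x,s,r).$$

The *forward* channel $W$ leads from the sender to the receiver. The *reverse* channel $W'$ leads back.

A *protocol* is a pair of probabilistic algorithms running in time polynomial in a parameter $\kappa$, together with a fixed schedule that assigns each slot to a direction. It is *one-way* if it has no reverse slots. Both nodes see a uniformly random public string, and they share nothing else. Algorithms may toss coins of rational bias.

### B. Attack Model

The jammer knows the protocol, the public string and the message. Before choosing $s$, it sees the inputs, tunings and outputs of all earlier slots. Its only physical constraint is $s\in\mathcal S$ in each slot. An *efficient* jammer is a family of randomized circuits of size polynomial in $\kappa$, fixed before the public string is drawn.

***Discussion*.** Reactive jamming fits this model: if the jammer can sense the current input before acting, let $\mathcal S$ be its finite set of reaction rules. The jammers built in our impossibility proofs do not use past tunings or outputs.

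### C. Learning Parity with Noise

For $a,c\in\mathbb F_2^d$ let $\chi_a(c)=(-1)^{\langle a,c\rangle}$. An *LPN sample* for a uniform secret $a$ is a pair $(c,\chi_a(c)e)$, where $c$ is uniform and $e$ is an independent sign with mean $\lambda$.

*Assumption (subexponential LPN):* There is a rational $\lambda\in(0,1)$ with the following property. For every constant $C$ and all large $d$, no circuit of size $2^{C\sqrt d}$ distinguishes up to $2^{C\sqrt d}$ LPN samples from uniform pairs with advantage above $2^{-C\sqrt d}$.

This is the hardness level used in [7], [8]. The best known attacks take time $2^{\Theta(d/\log d)}$ [9].

### D. Keyless Delivery: The Problem Formulation

The sender holds $\mu\in\{\pm1\}^\kappa$, and the receiver outputs a list of messages. The list has polynomial size because the receiver runs in polynomial time. Lists are unavoidable in general, since the jammer may imitate a sender. As in [1], authentication is left to a higher layer.

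*Definition 1:* A protocol *delivers* against a class of jammers if, for every jammer in the class and every sequence of messages, the list contains $\mu$ with probability tending to $1$.

*Definition 2:* A channel is *blockable* if there is a $\sigma$ such that $W_{x,\sigma}$ is the same for all inputs $x$. It is *whitenable* if there is a kernel $\nu(o\mid r)$ such that every $P$ has a $\sigma$ with $W_{P,\sigma}=\nu$.

Every blockable channel is whitenable. With a shared secret, communication is possible exactly when the channel is not blockable (cf. [10] and Section III-B). The interesting channels are thus those that are whitenable but not blockable.

For a simple example, let $x,s,o\in\{\pm1\}$ and $\mathbb E[o]=\alpha_0x+\gamma_0s$, where $0<\alpha_0\le\gamma_0$ and $\alpha_0+\gamma_0\le1$. This models a hard-limited chip under a jammer at least as strong as the sender. The jammer can cancel the mean of any known input distribution, but it cannot cancel the input itself.

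TABLE I. Main notation.

| Symbol | Meaning |
|---|---|
| $\kappa$ | message length and security parameter |
| $q$ | number of bits sent per slot |
| $g,\ h$ | gain and interference on a bit |
| $d,\ \lambda$ | LPN dimension and bias |
| $N,\ w$ | word length and length of an index tuple |
| $D,\ L$ | number of passwords and of key bits |
| $K_\ell,\ K'_\ell$ | key bits of the sender and of the receiver |

## III. The Proposed Approach: Uncoordinated Password Hopping

### A. Solution Overview

Over a whitenable channel, the jammer can cancel whatever it can predict. In a one-way protocol, it can simulate the receiver and so learn what needs cancelling. We must therefore build a correlation between the nodes out of transmissions that all look random.

We begin with a noise-tolerant key exchange in the style of [7], [8], [11]. Each node sends a noisy codeword and multiplies a few of the bits it hears. Under random noise, the two products are weakly correlated. Against a jammer this is not enough. The jammer can run the exchange with both nodes, at a larger amplitude than theirs, and create an opposite correlation.

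Our remedy is to hop over codes. The public string contains polynomially many families of codes, indexed by a *password*, and each node guesses a password. Occasionally the guesses agree. The jammer has time to try every password, but it cannot test a guess against a pseudorandom transcript. Only a few codes fit into one injected word, so it is unlikely to hit the right one.

The main difficulty is that the jammer might transform an overheard word into another codeword without knowing the password. Lemma 9 rules this out by using causality. Once the weak correlation is secured, it serves as a noisy secret spreading code.

### B. A Linear View of the Channel

Suppose that $W$ is not blockable, and let $q\ge|\mathcal X|$. We show how to use one slot to send $u\in\{\pm1\}^q$ and receive $y\in\{\pm1\}^q$ so that, for some constant $\alpha>0$ and every $s$,

$$\mathbb E[y_i\mid u,s]=g_i(s)u_i+h_i(s,u),\qquad \frac1q\sum_{i=1}^q g_i(s)\ge\alpha. \tag{1}$$

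Here $|g_i|,|h_i|\le1$, and $h_i$ *does not depend on* $u_i$.

List all inputs as $x_1,\dots,x_q$, with repetition, and fix an input $x_0$. Put

$$\Delta_s(i,r,o)=W(o\mid x_i,s,r)-W(o\mid x_0,s,r).$$

Since $W$ is not blockable, the convex hull of the vectors $\Delta_s$ misses $0$. Hence there is a rational vector $\phi$, with entries in $[-1,1]$, such that $\langle\phi,\Delta_s\rangle>0$ for all $s$.

The transmitter picks $i$ uniformly. It sends $x_i$ if $u_i=1$ and $x_0$ otherwise. The listener picks $r$ uniformly, observes $o$, and draws each $y_i$ with mean $\phi(i,r,o)$. Then (1) holds with

$$g_i(s)=\frac1{2q|\mathcal R|}\sum_{r,o}\phi(i,r,o)\Delta_s(i,r,o).$$

The bounds on $g_i$ and $h_i$ follow from $|h_i\pm g_i|\le1$.

With a shared secret, the sender could now multiply each message bit by many secret uniform vectors, and the receiver could decode by correlation.

### C. The Protocol

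Suppose that neither channel is blockable. Fix a prime $q$ and a rational $\alpha\in(0,1)$ for which (1) holds in both directions. Set

$$w=2\lceil\log_2\kappa\rceil,\quad d=w^2,\quad \rho=(\lambda\alpha)^{2w},\quad L=\kappa\left\lceil\frac{\kappa^2}{(\alpha\rho)^2}\right\rceil,\quad \epsilon=\frac1{\kappa L}.$$

Since $L$ is polynomial in $\kappa$, there is a constant $\theta\in(0,1/3)$ with $(3\theta)^{w-2}\le\epsilon$ for large $\kappa$. Set

$$D=\lceil\theta^{-w}/\epsilon\rceil,\qquad N=qD^{12}.$$

Both are polynomial in $\kappa$.

Let $\Pi\subseteq[q]^L$ be a family of at most $q^2L$ sequences such that the entries of a uniform member are uniform and pairwise independent. Affine functions over $\mathbb F_q$ give such a family.

A *code* is a sequence $(c_t,m_t)_{t\in[N]}$ with $c_t\in\mathbb F_2^d$ and $m_t\in\{\pm1\}$. A *word* is a string of $N$ signs, sent $q$ per slot as in Section III-B. Sums and products over a tuple count repeated entries with multiplicity.

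**Algorithm 1** Uncoordinated password hopping

*Public string:* For every password $p\in[D]$ and round $\ell\in[L]$, two independent uniform codes $(c_t,m_t)$ and $(c'_t,m'_t)$.

*One attempt* (all $e_t,e'_t$ are fresh signs with mean $\lambda$):

1. Each node privately draws a uniform guess $(p,\pi)\in[D]\times\Pi$ and uses its own guess below.
2. For each round, the receiver draws a uniform $I'\in[N]^w$, sets $b=\sum_{t\in I'}c_t$, and sends the word $u'_t=m'_t\chi_b(c'_t)e'_t$. The sender hears $y'$.
3. For each round, the sender draws a uniform $I\in[N]^w$, sets $a=\sum_{t\in I}c'_t$, and sends the word $u_t=m_t\chi_a(c_t)e_t$. The receiver hears $y$.
4. The key bits of round $\ell$ are $K_\ell=\prod_{t\in I}m'_ty'_t$ at the sender and $K'_\ell=\prod_{t\in I'}m_ty_t$ at the receiver.
5. There follow $L$ forward *data slots*, divided into $\kappa$ equal groups. In slot $\ell$ of group $k$, the sender puts $\mu_kK_\ell$ in coordinate $\pi_\ell$ and uniform signs in the other coordinates. The receiver hears $y_\ell\in\{\pm1\}^q$.
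6. The receiver estimates $\mu_k$ by the sign of $\sum_\ell K'_\ell\, y_{\ell,\pi_\ell}$ over group $k$. It adds the estimated message to its list.

*Schedule:* Run $\kappa D|\Pi|$ independent attempts with the same public string, performing Step 2 of all attempts first.

The protocol thus has two flights. The receiver sends a beacon that does not depend on the message, and the sender answers.

*Theorem 1:* Assume subexponential LPN. If neither $W$ nor $W'$ is blockable, then Algorithm 1 delivers against efficient jammers, with failure probability $O(1/\kappa)$.

*Proof:* See Appendix A. ■

### D. Key Establishment

*Corollary 2:* Assume the hypotheses of Theorem 1, a secure signature scheme, and a constant-round key agreement secure against eavesdroppers. Suppose that each node holds a signing key certified by a publicly known authority, and that the jammer holds no certified key. Then, in a single session and without knowing each other's keys, the nodes agree on a key with probability $1-o(1)$. An efficient jammer distinguishes this key from a uniform one with advantage $o(1)$.

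*Proof:* Send each key-agreement message by Algorithm 1, together with its round number, a signature on both, and the certificate. Discard list entries that have the wrong round number or fail verification. The honest messages are independent of the public string, so Theorem 1 applies, with earlier runs simulated inside the jammer. By unforgeability, only the honest message survives, with probability $1-o(1)$.

Algorithm 1 uses nothing but its message and fresh coins. Hence the jammer's view can be simulated from the key-agreement transcript. ■

The key can then drive any coordinated spread-spectrum scheme.

## IV. Performance Analysis

The theorems in this section use no computational assumption. Only Corollary 6 relies on LPN, through Theorem 1.

### A. Channels That Are Not Whitenable

We use the following result [13]. For every prime $m$ and constant $\delta>0$, there are $m$-ary codes of polynomial length with a polynomial-time encoder and a polynomial-time list decoder. The decoder finds all codewords that agree with a given word in at least a $1/m+\delta$ fraction of the positions.

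*Theorem 3:* If $W$ is not whitenable, a one-way protocol delivers against all jammers, efficient or not.

*Proof:* The compact convex sets $\mathcal K_P=\{W_{P,\sigma}:\sigma\}$ have empty intersection. So do finitely many of them, say those of $P_1,\dots,P_m$. By repetition and a small perturbation, we may take $m$ prime and the $P_i$ rational.

Separate $\prod_i\mathcal K_{P_i}$ from the linear space of tuples $(\nu,\dots,\nu)$. This gives rational functions $\phi_i(r,o)$ with $\sum_i\phi_i=0$ and $\sum_i\min_\sigma\mathbb E_{P_i,\sigma}\phi_i>0$, where $r$ is uniform. Add constants that sum to zero and rescale, so that $|\phi_i|\le1/m$ and each minimum is at least $2\delta>0$.

The sender encodes $\mu$ and transmits symbol $i$ by drawing an input from $P_i$. The receiver tunes uniformly and guesses $i$ with probability $1/m+\phi_i(r,o)$. Whatever the past, each guess is correct with probability at least $1/m+2\delta$. Azuma's inequality and list decoding finish the proof. ■

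### B. Whitenable Channels

Let $\nu$ be as in Definition 2. In the *null experiment*, the receiver's outputs are drawn from $\nu(\cdot\mid r)$. Its list then does not depend on the message, so some $\mu$ appears in it with negligible probability. Fix such a $\mu$.

*Theorem 4:* If $W$ is whitenable, no protocol delivers against unbounded jammers, whatever $W'$ is.

*Proof:* The jammer plays a fixed action in reverse slots. Let $H$ consist of the public string and all past inputs and actions. Given $H$, the private states of the two nodes (coins and outputs) are independent. This holds because the likelihood of each slot is a product of one factor for each node.

Before a forward slot, the jammer computes the law $P$ of the next input given $H$. It plays a $\sigma$ with $W_{P,\sigma}=\nu$. Given $H$ and the receiver's state, the next output then has law $\nu(\cdot\mid r)$. The receiver's view is therefore that of the null experiment. ■

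*Theorem 5:* Let $W$ be whitenable. No one-way protocol delivers against efficient jammers. If $W'$ is blockable, no protocol does.

*Proof:* If $W'$ is blockable, the jammer blocks every reverse slot with fresh coins. The sender could then generate its own observations, so it suffices to treat a one-way protocol with $T$ slots.

Let $\mathcal E$ be the event that the list contains $\mu$. Given the public string and the realized pairs $(x_1,s_1),\dots,(x_t,s_t)$, consider a fresh copy of the receiver. Draw its first $t$ outputs from $W$ under these pairs, and the remaining ones from $\nu$. Let $\Phi_t$ be the probability of $\mathcal E$ for this copy.

Our jammer will not look at the real receiver. Hence $\mathbb E\Phi_T=\Pr[\mathcal E]$, while $\mathbb E\Phi_0$ is negligible.

Let $G(x,s)$ be the value of $\Phi_{t+1}$ if the next pair is $(x,s)$. Its average under $P$ and $\sigma$ equals $\Phi_t$ whenever $W_{P,\sigma}=\nu$. By the minimax theorem,

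$$\min_\sigma\max_x\sum_s\sigma(s)G(x,s)\le\Phi_t .$$

The jammer estimates the constant-size matrix $G$ to within $1/(4\kappa T)$ by simulating the receiver, with $\nu$ hard-wired to $\kappa$ bits. It solves the estimated game and plays the resulting $\sigma$. Thus $\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+1/(\kappa T)$, and $\Pr[\mathcal E]\le1/\kappa+o(1)$. ■

***Discussion*.** This proof works for any efficiently decidable event and allows the sender to hold a private signing key. Taking $\mathcal E$ to be "some validly signed message is output" shows that signatures do not help. That jammer does not even need to know $\mu$.

*Corollary 6:* Assume subexponential LPN. Some protocol delivers against efficient jammers if and only if $W$ is not whitenable or neither $W$ nor $W'$ is blockable.

*Proof:* Theorems 1 and 3 give sufficiency. If $W$ is blockable, blocking it makes the receiver's view independent of $\mu$. The remaining case is Theorem 5. ■

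### C. Frequency Hopping

There are $n$ frequencies, and packets have $B\ge1$ bits. The transmitter puts packets on at most $k_s$ frequencies. The jammer attacks at most $k_j$ frequencies, and on each it imposes either a packet of its choice or the symbol $\bot$. An unused, unattacked frequency also shows $\bot$. The listener reads $k_r$ frequencies.

*Theorem 7:* If $k_j<n$, this channel is not blockable. If also $k_r=1$ and $1\le k_s\le k_j$, it is whitenable if and only if

$$k_j^2\ \ge\ k_s\,2^B\,(n-k_j). \tag{2}$$

*Proof:* Under any $\sigma$, some frequency is attacked with probability less than $1$. Two different packets on that frequency give different output laws, so the channel is not blockable.

Now let $k_r=1$, so that only the output law on each single frequency matters. Put $Q=2^B$.

*Necessity.* The set of valid targets $\nu$ is convex and invariant under permutations of frequencies and of packets. So some valid target gives every packet on every frequency the same probability $\eta$. We have $\eta>0$, since a transmitter that hops over the whole band sometimes gets through.

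Let the transmitter send a fixed packet on $k_s$ frequencies chosen uniformly from a window of $k_j$. Each frequency outside the window must be attacked with probability at least $Q\eta$. Each one inside must be attacked with probability at least $1-\eta k_j/k_s$. Hence

$$(n-k_j)Q\eta+k_j-\eta k_j^2/k_s\le k_j,$$

which is (2).

*Sufficiency.* Put $\eta=k_s/(2k_j+k_sQ)$ and $\gamma=(1-Q\eta)^2/(4\eta)$. The target gives probability $\eta$ to each packet and $1-Q\eta$ to $\bot$.

Given $P$, let $p_f$ be the probability that frequency $f$ is used. Attack $f$ with probability $z_f=\min\{1,Q\eta+\gamma p_f\}$. The unattacked slots contribute at most $(1-z_f)p_f\le\eta$ to any packet, and at most $1-z_f\le1-Q\eta$ to $\bot$. The deficits are therefore nonnegative and sum to $z_f$, so the jammer can fill them exactly. Finally, by (2),

$$\sum_fz_f\le nQ\eta+\gamma k_s=\frac{nk_sQ+k_j^2}{2k_j+k_sQ}\le k_j .$$

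Any vector in $[0,1]^n$ with sum at most $k_j$ is the vector of marginals of a random set of size at most $k_j$. ■

### D. Parameter Analysis

*1) Impact of the Packet Length:* At the bandwidth $n=2k_j$ recommended in [1], and under the hypotheses of Theorem 7, one-way delivery is possible exactly when $B>\log_2(k_j/k_s)$. One-way protocols therefore cannot shorten their packets indefinitely. Table II gives further values.

TABLE II. Smallest $k_j$ that stops delivery, for $k_s=k_r=1$ and efficient jammers.

| $n$ | $B$ | One-way | Two-way (under LPN) |
|---|---|---|---|
| 79 | 1 | 12 | 79 |
| 79 | 8 | 64 | 79 |
| 1000 | 1 | 44 | 1000 |
| 1000 | 8 | 394 | 1000 |

*2) Impact of Energy Detection:* Suppose that the listener recognizes an idle frequency and the jammer cannot fake one. Then hopping with $k_j<n$ is not whitenable. Indeed, the transmitter can occupy any given frequency, so the target must never show an idle one. Against a silent transmitter, this requires attacking all $n$ frequencies. Threshold (2) thus concerns receivers that report only a packet or nothing.

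*3) Cost:* The running time of Algorithm 1 is a polynomial of large degree, which grows with $\log(1/(\lambda\alpha))$. Theorem 1 is a feasibility result, and we report no simulations.

## V. Related Work

### A. Anti-jamming communication without pre-shared secrets

The UFH schemes [1]–[4] reassemble messages using verification data carried in the packets. The direct-sequence schemes [5], [6] hide a spreading code that the receiver later finds by search. They rely on the jammer not finishing a similar search in time. Concurrent codes [16] rely on the jammer's inability to remove energy. Identity-based seed establishment [17] uses authority-issued secrets and prior knowledge of the peer's identity. Theorem 1 needs none of these conditions.

### B. Coding against delayed or bounded adversaries

Our channel model is the arbitrarily varying channel [10] with a tunable receiver. Delayed adversaries were studied in [18], and authentication against causal adversaries in [19].

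Micali et al. [20] combine list decoding with signatures against efficient noise, as Corollary 2 does. Guruswami and Smith [21] treat adversaries whose size is bounded before the code is designed. These are one-way codes, so Theorem 5 limits them against arbitrary efficient jammers.

Whitenability is Blackwell's condition [15] for approaching a single point. The jammer in Theorem 5 adapts the efficient tampering attacks of Austrin et al. [14].

### C. Pseudorandom codes and key exchange

The exchange in Steps 2–4 descends from Alekhnovich [11] and Yu and Zhang [7]. Christ and Gunn [8] use similar sparse parities to build pseudorandom codes, whose adaptive robustness is studied in [22]. Such a code would suffice here if the sender already knew the receiver's public key. Delivering that key is the problem we solve.

The closest notion we know is the pseudorandom noise-resilient key exchange of Vaikuntanathan and Zamir [23]. To our knowledge, it concerns a passive observer and non-adversarial noise. Preventing offline tests of a weak password is the idea behind encrypted key exchange [12].

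We believe that three things are new here: hopping over guessed passwords to defeat an active jammer, the proof of non-malleability from causality, and the resulting Theorem 1.

## VI. Conclusion

Under subexponential LPN and with a public random string, two-way communication removes the need for a pre-shared secret against efficient jammers. This holds for all finite channels on which a secret would have sufficed in both directions. On whitenable channels, neither interaction nor the computational bound can be dropped. We leave open whether the public string can be removed, whether the result extends to average power constraints, and whether the protocol can be made practical.

## Appendix A: Proof of Theorem 1

Throughout, $\kappa$ is large, and *negligible* means $\kappa^{-\omega(1)}$. Since $\sqrt d=\Theta(\log\kappa)$, polynomially many LPN samples are indistinguishable from uniform by polynomial-size circuits, up to negligible advantage. Put

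$$\beta=D^{-4},\qquad \tau=D\,2^{d+1}(2\beta)^{w/2}.$$

As $D\ge3^w$, we have $\tau\le2D2^{-d}$, which is negligible. Also $w\beta\le\epsilon$.

### A. Reduction to One Attempt

The two guesses agree in some attempt, except with probability $e^{-\kappa}$. Condition on the index of the first such attempt. Its common guess $(p,\pi)$ is uniform and independent of the coins of all other attempts.

An efficient jammer can simulate those other attempts from the public string and $\mu$. It therefore suffices to bound the failure probability of a single attempt with a common uniform guess.

### B. The Public String

For a code and $v=(v_0,v_1)\in\mathbb F_2^d\times\mathbb F_2$, define

$$\psi_v(t)=\chi_{v_0}(c_t)\,m_t^{v_1},\qquad \hat z(v)=\frac1N\sum_tz_t\psi_v(t).$$

Then $\psi_v\psi_{v'}=\psi_{v+v'}$.

Each of the $2L$ words has $D$ possible codes. The *patterns* of a word are the vectors $\psi_v$, $v\ne0$, of all these codes. Call the public string *good* if, for each word, the patterns and the all-ones vector have pairwise inner products at most $\beta N$ in absolute value. By Hoeffding's inequality and a union bound, the string is good except with probability $2^{O(d)}e^{-D^4/2}$.

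*Lemma 8:* Let the string be good and $z\in[-1,1]^N$. For any set $V$ of patterns of one word, the corresponding coefficients of $z$ satisfy

$$\sum_V\hat z^{\,w}\le2\max_V|\hat z|^{w-2}+\tau .$$

*Proof:* Let $V_0\subseteq V$ contain the patterns with $\hat z^2\ge2\beta$, and let $\Sigma=\sum_{V_0}\hat z^2$. Their normalized Gram matrix has norm at most $1+\beta|V_0|$. Hence $\Sigma\le1+\beta|V_0|\le1+\Sigma/2$, so $\Sigma\le2$. Each of the at most $D2^{d+1}$ other patterns contributes at most $(2\beta)^{w/2}$. ■

For a uniform $I'\in[N]^w$, Fourier inversion gives

$$2^d\,\mathbb E\Big[\mathbf 1\Big\{\sum_{t\in I'}c_t=b\Big\}\prod_{t\in I'}m_tz_t\Big]=\sum_{v\in\mathbb F_2^d}\chi_v(b)\,\hat z(v,1)^w. \tag{3}$$

Taking $z=m$ shows that, on a good string,

$$\Big|\,2^d\Pr\Big[\sum_{t\in I'}c_t=b\Big]-1\Big|\le\tau\quad\text{for all }b. \tag{4}$$

**Experiment 1.** Draw all secrets $a,b$ uniformly, independently of the string. After all words have been sent, draw each tuple $I$ or $I'$ uniformly among those with the required sum, or arbitrarily if there is none. The words depend on the tuples only through their sums. By (4), Experiment 1 is therefore at negligible statistical distance from the real attempt.

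In the **blank experiment**, all bits of all words are independent and uniform. In Experiment 1, each word consists of LPN samples for its own secret, multiplied by public signs. A hybrid argument shows that the string, $p$ and the words are jointly indistinguishable in the two experiments. The jammer's actions and all channel outputs during the words can be sampled efficiently from these data.

### C. The Jammer Cannot Produce a Codeword

Fix a word. Let $g_t$ and $h_t$ be the realized gain and interference in (1) for its $t$-th bit. Transforms are taken with respect to the code of the true password $p$. By (1), $\bar g:=\hat g(0)\ge\alpha$.

*Lemma 9:* Let $z$ be $g$ or $h$. In Experiment 1, with probability $1-O(\epsilon)$, we have $|\hat z(v)|<\theta$ for all $v\ne0$.

*Proof:* Call $J\in[N]^w$ *balanced* if $\sum_{t\in J}c_t=0$ and $\prod_{t\in J}m_t=1$. For a uniform $J$,

$$\Lambda:=\sum_{v\ne0}\hat z(v)^w=\mathbb E_J\Big[\big(2^{d+1}\mathbf 1\{J\text{ balanced}\}-1\big)\prod_{t\in J}z_t\Big]. \tag{5}$$

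In the blank experiment, $p$ is independent of the string and of $z$. Averaging over $p$ and applying Lemma 8 to all patterns gives $\mathbb E\Lambda=O(1/D)$. Bad strings contribute negligibly, since $\Lambda\le2^{d+1}$.

The quantity $\Lambda$ need not be efficiently computable, so we transfer this bound to Experiment 1 one tuple at a time. Call $J$ *regular* if its entries lie in $w$ different slots.

*Regular tuples.* Fix a regular $J$, and let $t^*$ be its latest entry. The tuple is balanced with probability exactly $2^{-d-1}$. The expectation of the bracket in (5) is therefore

$$\mathbb E\Big[\prod_{t\in J}z_t\ \Big|\ J\text{ balanced}\Big]-\mathbb E\Big[\prod_{t\in J}z_t\Big]. \tag{6}$$

Conditioning on balance makes $(c_{t^*},m_{t^*})$ an efficient function of the other entries of the code. Those other entries remain independent and uniform.

The product in (6) *does not depend on the bit sent at position $t^*$*. The jammer chooses its action before that slot, and neither $g_{t^*}$ nor $h_{t^*}$ involves that bit. So the product can be sampled efficiently from the string and the other bits sent up to the end of that slot.

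With or without the conditioning, those other bits are LPN samples on independent uniform vectors, up to public signs. Replacing them by uniform bits changes each term of (6) negligibly. The bound is uniform in $J$, because the reductions have a common size bound.

*Irregular tuples.* These have total probability at most $w^2q/N\le1/D$. If some index occurs an odd number of times, then $J$ is still balanced with probability $2^{-d-1}$. The bracket then has expected absolute value at most $2$. The remaining tuples have probability at most $(w/N)^{w/2}$ and contribute at most $2^{d+1}(w/N)^{w/2}\le\tau$. Both bounds hold in both experiments.

Thus $\mathbb E\Lambda=O(1/D)$ in Experiment 1 as well. Since $w$ is even, Markov's inequality bounds the failure probability by $O(\theta^{-w}/D)=O(\epsilon)$. ■

*Lemma 10:* In Experiment 1, let $y$ be the received version of a word with secret $a$. With probability $1-O(\epsilon)$,

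$$\hat y(a,1)=\lambda\bar g+O(\beta),\qquad |\hat y(v,1)|\le3\theta\quad\text{for all }v\ne a .$$

*Proof:* Write $\psi=\psi_{(a,1)}$, so that $u_t=\psi(t)e_t$. Condition on the string, $p$ and $a$. Given the earlier slots and the current jamming action, both

$$y_t-\lambda g_t\psi(t)-h_t\qquad\text{and}\qquad h_t\,\big(u_t-\lambda\psi(t)\big)$$

have mean zero. For the second, this uses that $h_t$ does not depend on $e_t$.

Let $Z=\frac1N\sum_th_tu_t$. Apply Azuma's inequality slot by slot, and take a union bound over $v\in\mathbb F_2^{d+1}$. Except with negligible probability,

$$\big|\hat y(v)-\lambda\hat g\big(v+(a,1)\big)-\hat h(v)\big|\le\beta\ \text{ for all }v,\qquad |Z-\lambda\hat h(a,1)|\le\beta. \tag{7}$$

For $v=(v_0,1)$ with $v_0\ne a$, both $v$ and $v+(a,1)$ are nonzero. Lemma 9 and (7) then give $|\hat y(v)|\le2\theta+\beta\le3\theta$.

In the blank experiment, $h_tu_t$ has conditional mean zero, so $|Z|\le\beta$ except with negligible probability. This event is efficiently testable, so the same holds in Experiment 1. By (7), $|\hat h(a,1)|\le2\beta/\lambda$, and hence $\hat y(a,1)=\lambda\bar g+O(\beta)$. ■

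### D. The Key Bits

In Experiment 1, condition on the string, $p$, the secrets and everything that happened during the words. The $2L$ tuples are then independent, and so are the $2L$ key bits.

Suppose that the string is good and that the conclusion of Lemma 10 holds for all words. This fails with probability $O(L\epsilon)$. By (3), (4) and Lemma 8, the conditional mean of the receiver's key bit in round $\ell$ is

$$\big(1+O(\tau)\big)\sum_v\chi_v(b_\ell)\,\hat y(v,1)^w=\chi_{a_\ell}(b_\ell)\,(\lambda\bar g_\ell)^w+O(\epsilon).$$

Here we used $(3\theta)^{w-2}\le\epsilon$ and $w\beta\le\epsilon$. Symmetrically, the sender's key bit has conditional mean $\chi_{a_\ell}(b_\ell)(\lambda\bar g'_\ell)^w+O(\epsilon)$, where $\bar g'_\ell$ is the average gain of the reverse word.

**Experiment 2.** Omit the tuples, and draw the key bits independently with means exactly

$$\mathbb EK'_\ell=\chi_{a_\ell}(b_\ell)(\lambda\bar g_\ell)^w,\qquad \mathbb EK_\ell=\chi_{a_\ell}(b_\ell)(\lambda\bar g'_\ell)^w .$$

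The statistical distance from Experiment 1, ignoring the tuples, is $O(L\epsilon)=O(1/\kappa)$. Experiment 2 can be sampled efficiently.

**Experiment 3.** Make all words blank, and replace each $\chi_{a_\ell}(b_\ell)$ by an independent uniform sign.

Experiments 2 and 3 are indistinguishable. To see this, note first that $N$ LPN samples remain pseudorandom when one noiseless sample is appended. A noisy sample is noiseless with probability $\lambda$ and uniform otherwise. So the law of $N+1$ noisy samples is a mixture of two laws: one with a noiseless last sample, of weight $\lambda$, and one with a uniform last sample. The mixture and its second component are pseudorandom, hence so is the first.

Now treat the rounds one at a time. The pair $(b_\ell,\chi_{a_\ell}(b_\ell))$ is a noiseless sample for $a_\ell$, and the reverse word can be generated from $b_\ell$. We may thus replace the forward word and $\chi_{a_\ell}(b_\ell)$ by uniform signs. After this, $b_\ell$ occurs only in the reverse word, which we replace in turn.

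Correct decoding is efficiently testable. It therefore remains only to analyze Experiment 3.

### E. The Data Slots

Condition on everything that happened during the words, and put $\xi_\ell=K_\ell K'_\ell$. The law of $(K_\ell,K'_\ell)$ is invariant under negating both bits. Hence $\pi$, all $K_\ell$ and all $\xi_\ell$ are mutually independent, each $K_\ell$ is uniform, and

$$\rho_\ell:=\mathbb E\xi_\ell=(\lambda^2\bar g_\ell\bar g'_\ell)^w\in[\rho,1].$$

The vectors $u_\ell$ sent in the data slots are thus independent and uniform, whatever the values of $\pi$ and $\xi$. The entire run of the data slots, including the jammer's actions and the outputs, is independent of $(\pi,\xi)$.

Put $\omega_{\ell,i}=u_{\ell,i}\,y_{\ell,i}$ and $\bar\omega_\ell=\frac1q\sum_i\omega_{\ell,i}$. By (1), the mean $\gamma_\ell$ of $\bar\omega_\ell$ given the earlier slots is at least $\alpha$. The receiver's sum for group $k$, multiplied by $\mu_k$, equals

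$$\sum_\ell\xi_\ell\,\omega_{\ell,\pi_\ell}=\sum_\ell\rho_\ell\gamma_\ell+\sum_\ell\rho_\ell(\bar\omega_\ell-\gamma_\ell)+\sum_\ell\big(\xi_\ell\,\omega_{\ell,\pi_\ell}-\rho_\ell\bar\omega_\ell\big).$$

The first sum on the right is at least $\alpha\rho L/\kappa$. The second is a martingale with second moment at most $L/\kappa$. Given the run, the terms of the third have mean zero, are pairwise independent, and have variance at most $1$. The last two sums together therefore have second moment at most $2L/\kappa$.

By Chebyshev's inequality, $\mu_k$ is decoded wrongly with probability at most

$$\frac{2\kappa}{\alpha^2\rho^2L}\le\frac2{\kappa^2}.$$

A union bound over the $\kappa$ groups gives failure probability at most $2/\kappa$ in Experiment 3. Adding the differences between the experiments proves Theorem 1. ■
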